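# Gradient descent under a pointwise curvature bound: the silver rate without Lipschitz gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Yin proved that gradient descent has complexity $O(R/\epsilon)$ on convex functions whose gradient is $R$-Lipschitz on each segment from $x$ to $x-\nabla f(x)/R$. Under a restricted secant inequality with constant $\nu$, they obtained $O(\frac R\nu\log\frac1\epsilon)$. We lower these complexities to $O((R/\epsilon)^{1/\omega})$ and $O((R/\nu)^{1/\omega}\log\frac1\epsilon)$, where $\omega=\log_2(1+\sqrt2)$ and $1/\omega\approx0.7864$. The method remains plain gradient descent, with positive stepsizes fixed in advance. The exponent is that of the silver stepsize schedule, whose analysis assumes a globally Lipschitz gradient. We also weaken the hypothesis by shrinking each segment to a point: for $C^2$ functions, we need only $\langle\nabla^2f\,\nabla f,\nabla f\rangle\le R\|\nabla f\|^2$. Nesterov's method keeps its optimal complexities under this condition. Finally, the sufficient decrease inequality alone is shown to allow a polynomial speedup of gradient descent.

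## 1 Introduction

Convergence rates of gradient methods are usually derived from bounds on the curvature of the objective in every direction, although the methods move only along gradients. We ask how much can be proved from the curvature in the gradient direction alone.

Consider
$$f^*:=\min_{x\in\mathbb R^n}f(x),\tag{1}$$
where $f$ is convex and differentiable and has a nonempty set $\mathcal X^*$ of minimizers. These assumptions hold throughout. The ordinary gradient method is
$$x^{(k+1)}=x^{(k)}-h_k\nabla f(x^{(k)}),\qquad h_k>0.\tag{2}$$

Let $\mathcal F_L$ be the class of such functions with an $L$-Lipschitz gradient, and let $\mathcal S_{L,\mu}$ consist of its $\mu$-strongly convex members. Zhang and Yin [1] extended the classical complexities on these classes to two larger ones, $\mathcal L_R$ and $\mathcal R_{R,\nu}$. There, Lipschitz continuity and strong convexity are imposed only on certain segments (see Section 2).

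On the smaller classes, the classical bounds for (2) have since been beaten. Altschuler and Parrilo [2, 3] showed that their *silver* stepsizes, which include occasional very long steps, replace the exponent $1$ by $1/\omega$, where
$$\rho=1+\sqrt2,\qquad \omega=\log_2\rho\approx1.2716 .$$
Grimmer, Shu and Wang [4] and Zhang and Jiang [5] gave general rules for composing schedules and improved the constants. Bok and Altschuler [6] treated proximal gradient descent. Table 1 summarizes the bounds.

| function class | ordinary gradient method | accelerated gradient method |
|---|---|---|
| $\mathcal F_L$ | $O((L/\epsilon)^{1/\omega})$ [3] | $O(\sqrt{L/\epsilon})$ [7] |
| $\mathcal S_{L,\mu}$ | $O((L/\mu)^{1/\omega}\log\frac1\epsilon)$ [2] | $O(\sqrt{L/\mu}\log\frac1\epsilon)$ [8] |
| $\mathcal L_R$ | $O(R/\epsilon)$ [1] | $O(\sqrt{R/\epsilon})$ [1] |
| $\mathcal R_{R,\nu}$ | $O(\frac R\nu\log\frac1\epsilon)$ [1] | $O(\sqrt{R/\nu}\log\frac1\epsilon)$ [1] |

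*Table 1: Earlier bounds on the number of iterations needed for accuracy $\epsilon$.*

The proofs in [2–6] rest on the co-coercivity inequality
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac1{2L}\|\nabla f(y)-\nabla f(x)\|^2,\qquad\forall x,y,$$
which characterizes $\mathcal F_L$. They give no bound on $\mathcal L_R$ or $\mathcal R_{R,\nu}$, where $L/R$ is unbounded (Example 1).

Other work has followed the relaxations in [1]. Relaxed strong convexity is studied in [9, 10], with a Lipschitz gradient. Mishkin et al. [11] measure smoothness along the chords between iterates, which refines the constants in the classical rates. Some relaxations rule out any gain over constant stepsizes. This happens for convex functions with a quadratic upper bound [12], and for possibly nonconvex functions with the secant inequality and an upper error bound [13]. We know of no earlier improvement in the order of the two bounds of [1] for iteration (2).

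### 1.1 Contributions

**A weaker condition.** We assume only that, at each $x$, the curvature of $f$ in the direction $-\nabla f(x)$ is at most $R$. This admits functions that belong to no class $\mathcal L_R$. We show that it forces sufficient decrease for a gradient step of size $1/(12R)$. Both accelerated bounds of [1] therefore extend to it (Theorem 4).

**Better rates.** Under this condition, and hence on $\mathcal L_R$ and $\mathcal R_{R,\nu}$, iteration (2) attains the full silver exponent with no logarithmic loss (Theorems 1 and 2). If only sufficient decrease is assumed, the exponent can still be made smaller than $1$ (Theorem 3).

Two ideas are taken from [3–5]: joining two schedules by one long step, and tracking a potential that contains the last gradient. Our joining rule uses convexity alone. It also accepts schedules that satisfy the potential inequality imperfectly, and it quantifies how the imperfection propagates. A self-similar schedule would amplify this imperfection at every level. We control it by refining the schedule unevenly, at the cost of a constant factor in length.

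### 1.2 Outline of the paper

Section 2 introduces the conditions, proves the main lemmas, and gives examples. Section 3 contains the complexity bounds. Section 4 discusses limitations and open questions.

## 2 Weakened conditions

Write $x_{\rm prj}$ for the projection of $x$ onto $\mathcal X^*$. We first recall the conditions of [1].

**Definition 1** (RLG($R$) and RSI($\nu$), [1]). The function $f$ has a *restricted Lipschitz-continuous gradient* with constant $R$ if, for every $x$, the map $\nabla f$ is $R$-Lipschitz on the segment from $x$ to $x-\nabla f(x)/R$. It satisfies the *restricted secant inequality* with constant $\nu>0$ if $\langle\nabla f(x),x-x_{\rm prj}\rangle\ge\nu\|x-x_{\rm prj}\|^2$ for every $x$.

We use RSI($\nu$) only through the following consequence [1, Lemma 3]:
$$f(x)-f^*\ge\tfrac\nu2\|x-x_{\rm prj}\|^2,\qquad\forall x.\tag{3}$$

**Definition 2** (Pointwise gradient curvature, PGC($R$)). The function $f$ satisfies PGC($R$), $R>0$, if for every $x$, with $g=\nabla f(x)$,
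$$\liminf_{t\downarrow0}\frac{f(x-tg)-f(x)+t\|g\|^2}{t^2/2}\le R\|g\|^2.\tag{4}$$

Where $f$ is twice differentiable, (4) reads $\langle\nabla^2f(x)g,g\rangle\le R\|g\|^2$. It bounds one Rayleigh quotient of the Hessian at each point. The limit is not required to be uniform in $x$.

**Definition 3** (Function classes). Among convex differentiable functions with a minimizer, let
$$\begin{aligned}
\mathcal L_R&=\{f:\ \text{RLG}(R)\},&\mathcal R_{R,\nu}&=\{f\in\mathcal L_R:\ \text{RSI}(\nu)\},\\
\mathcal P_R&=\{f:\ \text{PGC}(R)\},&\mathcal P_{R,\nu}&=\{f\in\mathcal P_R:\ \text{RSI}(\nu)\}.
\end{aligned}$$
Let $\mathcal D_R$ consist of those with *sufficient decrease*:
$$f\big(x-\tfrac1R\nabla f(x)\big)\le f(x)-\tfrac1{2R}\|\nabla f(x)\|^2,\qquad\forall x.$$

Under RLG($R$), integration along the segment bounds the quotient in (4) by $R\|g\|^2$ for all $t\le1/R$. Together with Lemma 2 below, this gives
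$$\mathcal F_R\subset\mathcal L_R\subset\mathcal P_R\subset\mathcal D_{12R},\qquad \mathcal S_{R,\nu}\subset\mathcal R_{R,\nu}\subset\mathcal P_{R,\nu}.$$

### 2.1 Properties

Condition (4) is an upper bound on the normalized infinity Laplacian of $f$. The first part of the next proof is the cone comparison argument from the theory of that operator [14, 15].

**Lemma 1.** *Let $f\in\mathcal P_R$, and let $\ell\le f$ be an affine function with gradient $p$. Then*
$$f(x)-\ell(x)\ge\frac1{2R}\big(\|\nabla f(x)\|-\|p\|\big)_+^2,\qquad\forall x.$$

*Proof.* Put $G=\|\nabla f(x)\|$. We may assume $G>\|p\|$. We claim that
$$\min_{\|y-x\|=r}f(y)\le f(x)-Gr+\tfrac R2r^2,\qquad 0<r<G/R.\tag{5}$$
Suppose this fails for some $r$. Choose $G'<G$ and $R'>R$ so close to $G$ and $R$ that $R'r<G'$ and that $f>\varphi$ on the sphere $\|y-x\|=r$, where
$$\varphi(y)=f(x)-G'\|y-x\|+\tfrac{R'}2\|y-x\|^2 .$$
The function $f-\varphi$ vanishes at $x$ and is negative at $x-t\nabla f(x)$ for small $t>0$. Its minimum over the closed ball is therefore attained at some $y=x+se$ with $\|e\|=1$ and $0<s<r$. At this point,
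$$\nabla f(y)=\nabla\varphi(y)=-ce,\qquad c=G'-R's>0.$$
For small $t>0$, minimality gives
$$f(y+tce)-f(y)\ge\varphi(y+tce)-\varphi(y)=-tc^2+\tfrac{R'}2t^2c^2 .$$
This contradicts (4) at $y$, and (5) follows.

On the sphere we have $f\ge\ell\ge\ell(x)-r\|p\|$. Hence (5) yields
$$f(x)-\ell(x)\ge(G-\|p\|)r-\tfrac R2r^2.$$
Let $r\uparrow(G-\|p\|)/R$. ∎

Taking $\ell\equiv f^*$ and using convexity gives $\|\nabla f(x)\|^2\le2R(f(x)-f^*)\le 2R\|\nabla f(x)\|\,\|x-x_{\rm prj}\|$. Thus $\|\nabla f(x)\|\le2R\|x-x_{\rm prj}\|$. Every nonconstant $f\in\mathcal P_{R,\nu}$ therefore has $\nu\le2R$, which we assume from now on.

The next lemma passes from the infinitesimal condition to steps of a fixed size.

**Lemma 2.** *Let $f\in\mathcal P_R$ and $0<h\le1/(12R)$. Put $g=\nabla f(x)$, $x^+=x-hg$ and $g^+=\nabla f(x^+)$. Then*
$$f(x^+)\le f(x)-h(1-6Rh)\|g\|^2,\qquad \|g^+\|\le(1+4Rh)\|g\|.\tag{6}$$

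*Proof.* Assume $g\ne0$, and define
$$P=\frac{\|g+g^+\|}{2\|g\|},\qquad Q=\frac{\|g^+\|}{\|g\|},\qquad b=\frac{\langle g-g^+,g\rangle}{\|g\|^2}.$$
Convexity gives $b\ge0$. Set $u=(1-P)_+$ and $v=(Q-P)_+$.

Let $\ell$ be the average of the tangent planes of $f$ at $x$ and $x^+$. Its gradient is $(g+g^+)/2$, and
$$[f(x)-\ell(x)]+[f(x^+)-\ell(x^+)]=\tfrac12\langle g-g^+,x-x^+\rangle=\tfrac12hb\|g\|^2 .$$
Applying Lemma 1 at both points gives
$$u^2+v^2\le Rhb.\tag{7}$$

Expanding $\|g+g^+\|^2$ shows that $2b=3+Q^2-4P^2$. Since $Q\le P+v$,
$$2b\le6(1-P)+2v+v^2+\big[2(P-1)v-3(P-1)^2\big]\le6u+2v+\tfrac43v^2 .$$
By the Cauchy–Schwarz inequality, (7) and $Rh\le1/12$, we get $b\le\sqrt{10Rhb}+b/18$. Consequently,
$$b\le10\,(18/17)^2Rh\le12Rh.$$

The same bound holds with any $t\in(0,h]$ in place of $h$. Therefore $\frac{d}{dt}f(x-tg)\le-(1-12Rt)\|g\|^2$, and integration gives the first inequality in (6).

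That inequality says that $f(x^+)$ exceeds the tangent plane at $x$ by at most $6Rh^2\|g\|^2$. Lemma 1, applied at $x^+$ to this plane, gives $(Q-1)_+^2\le12R^2h^2$. This implies the second inequality. ∎

### 2.2 Examples of RLG and PGC functions

The inclusions $\mathcal F_R\subset\mathcal L_R\subset\mathcal P_R$ cannot be reversed, even at the cost of a constant factor. Both examples use $\psi_q(x)=\frac12\|x\|_q^2$ on $\mathbb R^2$, which is homogeneous of degree two. When $\|x\|_q=1$, its gradient $w$ has entries $\operatorname{sign}(x_i)|x_i|^{q-1}$, and
$$\nabla^2\psi_q(x)=(q-1)\operatorname{diag}(|x_i|^{q-2})+(2-q)ww^T.\tag{8}$$
For $q<2$, formula (8) holds off the coordinate axes.

**Example 1** (RLG with an arbitrarily large Lipschitz constant). Let $q\ge4$, $\sigma=q^{-1/2}$ and $f(x)=\frac12\|x\|^2+\sigma\psi_q(x)$. This function is $1$-strongly convex. Evaluating (8) on the diagonal in the direction $(1,-1)$ shows that the Lipschitz constant of $\nabla f$ is at least $\sqrt q/2$.

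Nevertheless, $f\in\mathcal R_{4,1}$. To see this, note that $\|\nabla\psi_q(x)\|\le\|x\|$ and that $\sigma\|\nabla^2f\|\le\sigma+1\le\frac32$ off the origin. Let $x\neq0$, $g=\nabla f(x)$, and $y=x-tg$ with $0\le t\le\frac14$. Then
$$0<\|y\|\le\|x\|\le\|g\|,\qquad(1-t)g=y+\sigma\nabla\psi_q(x).$$
Homogeneity gives $\nabla^2f(y)y=\nabla f(y)$. Hence
$$\|\nabla^2f(y)g\|\le\tfrac43\big(\tfrac32\|y\|+\tfrac32\|x\|\big)\le4\|g\|,$$
which is RLG(4).

**Example 2** (PGC but not RLG). Let $q=4/3$. Off the axes, with $\|x\|_q=1$, we have $1\le\|w\|^2\le\sqrt2$ and
$$\frac{\langle\nabla^2\psi_q(x)w,w\rangle}{\|w\|^2}=\frac{2}{3\|w\|^2}+\frac23\|w\|^2<2 .$$
A gradient ray that starts on an axis stays on it, and the curvature along it is $1$. Thus $\psi_{4/3}\in\mathcal P_2$.

Now start at $(1,s)$ and let $s\downarrow0$. The ray meets the first axis after a stepsize and a distance that are both asymptotic to $s^{2/3}$. Over this stretch, the second entry of the gradient changes by $(1+o(1))s^{1/3}$. So RLG($R$) fails for every $R$.

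Ill-conditioned examples follow by summing over pairs of coordinates. For weights $\lambda_i>0$, the function $\sum_i\lambda_i\psi_{4/3}(x_{2i-1},x_{2i})$ lies in $\mathcal P_{R,\nu}$ with $R=2\max_i\lambda_i$ and $\nu=\min_i\lambda_i$. It satisfies no RLG condition.

### 2.3 Stepsize schedules

A *schedule* is a finite sequence $H=(h_0,\dots,h_{N-1})$ of positive stepsizes. Its *length* is $N$, and its *duration* is $T=\sum_ih_i$. For the iterates of (2), write $f_i=f(x^{(i)})$ and $g_i=\nabla f(x^{(i)})$.

**Definition 4** (Defect). A schedule has *defect at most* $\delta\ge0$ on a function class if, for every $f$ in the class and every starting point,
$$V:=\sum_{i=0}^{N-1}\Big(h_if_i-\frac{h_i^2}2\|g_i\|^2\Big)\ \ge\ Tf_N+e^{-\delta}\,\frac{T^2}2\|g_N\|^2.\tag{9}$$

On an affine function, (9) is an equality with $\delta=0$. In general, convexity gives, for every $y$,
$$\|x^{(i+1)}-y\|^2\le\|x^{(i)}-y\|^2-2h_i(f_i-f(y))+h_i^2\|g_i\|^2.$$
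Summing over $i$ and using (9), we obtain
$$\|x^{(N)}-y\|^2+2T\big(f_N-f(y)\big)+e^{-\delta}T^2\|g_N\|^2\le\|x^{(0)}-y\|^2,\qquad\forall y.\tag{10}$$
We therefore seek short schedules of long duration and bounded defect. Set
$$\tau=\frac1{40R}.$$

**Lemma 3** (One step). *On $\mathcal P_R$, a single step $h\le\tau$ has defect at most $\ln(1+h/\tau)$.*

*Proof.* Let $s=Rh\le1/40$. By (6),
$$V-hf_1=h(f_0-f_1)-\frac{h^2}2\|g_0\|^2\ge\frac{h^2}2\,\frac{1-12s}{(1+4s)^2}\,\|g_1\|^2 .$$
Moreover, $\frac{1-12s}{(1+4s)^2}\ge1-20s\ge\frac1{1+40s}$. ∎

**Lemma 4** (Joining). *On any class of convex differentiable functions, let $H_1,H_2$ have durations $T_1,T_2$ and defects at most $\delta_1,\delta_2$. Let $\alpha$ be the unique root in $(0,T_2)$ of*
$$e^{\delta_1}\alpha^2(2T_1+T_2+\alpha)=T_1^2(T_2-\alpha).\tag{11}$$
*Then the schedule $(H_1,\alpha,H_2)$, of duration $T=T_1+\alpha+T_2$, has defect at most $\delta_2+\ln\kappa$, where*
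$$\kappa=1+(e^{\delta_1}-1)\frac{\alpha^2}{T_2^2}.\tag{12}$$
*Moreover,*
$$e^{-\delta_1/2}\,\frac{T_1}T\le\frac\alpha{T_2}\le\frac{T_1}T,\qquad\kappa\le\Big(1-\frac{(T_1+\alpha)^2}{T^2}\Big)^{-1}.\tag{13}$$

*Proof.* On $[0,T_2]$, the left side of (11) increases from $0$ and the right side decreases to $0$. So the root exists and is unique.

Let $x$ be the iterate after $H_1$, and let $z$ be the final iterate. Put
$$g=\nabla f(x),\qquad v=x-\alpha g-z,\qquad D=f(x)-f(z),\qquad B=e^{-\delta_2}T_2^2\|\nabla f(z)\|^2 .$$
The schedule $H_2$ runs from $x-\alpha g$ to $z$. Applying (10) to it with $y=z$ and with $y=x$ gives
$$B\le\|v\|^2,\qquad\|v\|^2+2\alpha\langle g,v\rangle+B\le2T_2D .$$
Convexity at $x$ gives $\langle g,v\rangle\ge D-\alpha\|g\|^2$. These three inequalities imply
$$(T_2-\alpha)D\ge B-\alpha^2\|g\|^2.\tag{14}$$

Define
$$K=1+\frac{2(T_1+\alpha)}{T_2-\alpha}=\frac{T+T_1}{T_2-\alpha}.$$
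Then (11) reads $T_1^2=e^{\delta_1}K\alpha^2$. The sum $V$ for the joined schedule consists of the sums for $H_1$ and $H_2$ and the term $\alpha f(x)-\frac{\alpha^2}2\|g\|^2$. By (9) for both parts, followed by (14),
$$\begin{aligned}
2\big(V-Tf(z)\big)&\ge2(T_1+\alpha)D+\big(e^{-\delta_1}T_1^2-\alpha^2\big)\|g\|^2+B\\
&\ge KB+\big(e^{-\delta_1}T_1^2-K\alpha^2\big)\|g\|^2=KB .
\end{aligned}$$
Since $K(T_2^2-\alpha^2)=(T+T_1)(T-T_1)$, we have
$$T^2=K(T_2^2-\alpha^2)+e^{\delta_1}K\alpha^2=\kappa KT_2^2.\tag{15}$$
Thus $KB=e^{-\delta_2}\kappa^{-1}T^2\|\nabla f(z)\|^2$, which proves the defect bound.

By (15), $T_1^2/T^2=(e^{\delta_1}/\kappa)\,\alpha^2/T_2^2$. As $1\le\kappa\le e^{\delta_1}$, the first part of (13) follows. The second part follows from (15) and
$$KT_2^2\ge T_2^2+2(T_1+\alpha)T_2=T^2-(T_1+\alpha)^2.\qquad∎$$

For fixed $T_2$ and $\delta_1$, the root $\alpha$ is continuous in $T_1$, and $0<\alpha\le T_1$. Hence, for every $d>0$, there is a $T_1\in(0,d)$ with $T_1+\alpha=d$. Joining with this choice will be called *extending $H_2$ by $d$*.

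By (12) and (13), the defect of a short initial piece is discounted quadratically. This lets us build schedules of very small defect cheaply.

**Lemma 5** (Refinement). *Let $0<T\le\tau$ and $0<\delta\le1$. On $\mathcal P_R$, there is a schedule of duration $T$, defect at most $\delta$, and length at most $12/\sqrt\delta$.*

*Proof.* Let $m=\lceil\sqrt{27/\delta}\,\rceil$, $t_k=T(k/m)^3$ and $d_k=t_k-t_{k-1}$. Then
$$d_k/t_k\le3/k,\qquad d_k/\tau\le3k^2/m^3.$$
Begin with the single step $t_1$. For $k=2,\dots,m$, extend the current schedule by $d_k$, taking $H_1$ to be a single step and $\delta_1=\ln(1+d_k/\tau)$. Lemma 3 permits this because $T_1<d_k\le\tau$. The new duration is $t_k$.

By (12) and (13), the final defect is at most
$$\sum_{k=1}^m\frac{d_k}\tau\Big(\frac{d_k}{t_k}\Big)^2\le\frac{27}{m^2}\le\delta .$$
The length is $2m-1\le2\sqrt{27/\delta}+1\le12/\sqrt\delta$. ∎

## 3 Main results

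Table 2 lists the bounds proved in this section. As in [1], we measure the objective error $\Delta_k=f(x^{(k)})-f^*$ and the solution error $r_k=\|x^{(k)}-x^{(k)}_{\rm prj}\|$.

| function class | ordinary gradient method | accelerated gradient method |
|---|---|---|
| $\mathcal P_R\supset\mathcal L_R$ | Theorem 1: $O((R/\epsilon)^{1/\omega})$ | Theorem 4: $O(\sqrt{R/\epsilon})$ |
| $\mathcal P_{R,\nu}\supset\mathcal R_{R,\nu}$ | Theorem 2: $O((R/\nu)^{1/\omega}\log\frac1\epsilon)$ | Theorem 4: $O(\sqrt{R/\nu}\log\frac1\epsilon)$ |

*Table 2: Complexities under the pointwise condition, with $1/\omega\approx0.7864$.*

### 3.1 Ordinary gradient descent

Suppose we join two copies of a schedule with small defect. By Lemma 4, the duration is multiplied by nearly $\rho$. The defect bound is multiplied by about $1+\rho^{-2}\approx1.17$, so this gain cannot simply be repeated.

However, the first half contributes its defect with weight about $0.17$, while the second half has weight $1$. Algorithm 1 uses this asymmetry to relax the defect budget of the first half and tighten that of the second. A summable cap on the relaxed budgets protects the growth of the duration.

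> **Algorithm 1.** The schedule $\mathsf H_j(T,\delta)$ of level $j$, duration $T$ and defect budget $\delta$. Here $\beta=0.99$.
>
> 1. If $j=0$, return the schedule of Lemma 5.
> 2. Set $\delta_1=\min\{2\delta,\ \beta^{2j}/16\}$ and $\delta_2=\frac{16}{25}\delta$.
> 3. Let $a\in(0,1)$ solve $e^{\delta_1}a^2(3+a)=1-a$, and set $T'=T/(2+a)$.
> 4. Return $\big(\mathsf H_{j-1}(T',\delta_1),\ aT',\ \mathsf H_{j-1}(T',\delta_2)\big)$.

**Theorem 1** (Sublinear convergence for $\mathcal P_R$). *For every integer $J\ge0$, the schedule*
$$\mathsf S_J:=\mathsf H_J\Big(\frac{\rho^J}{80R},\,1\Big)$$
*is well defined, has length at most $2500\cdot2^J$, and has defect at most $1$ on $\mathcal P_R$.*

*Consequently, for every $N\ge1$ there are positive stepsizes $h_0,\dots,h_{N-1}$, depending only on $N$ and $R$, such that iteration (2) satisfies*
$$\Delta_N\le40\,R\,r_0^2\Big(\frac{5000}N\Big)^{\omega},\qquad\|\nabla f(x^{(N)})\|\le132\,R\,r_0\Big(\frac{5000}N\Big)^{\omega}\tag{16}$$
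*for all $f\in\mathcal P_R$ and all starting points. Accuracy $\epsilon$ is reached in $O((Rr_0^2/\epsilon)^{1/\omega})$ iterations.*

*Proof.* We check the durations, the defects and the length in turn.

*Durations.* The equation in Step 3 is (11) with $T_1=T_2=T'$ and $\alpha=aT'$. Hence (13) gives
$$e^{-\delta_1/2}\le a(2+a)\le1.$$
It follows that $a\le\sqrt2-1$ and
$$\rho-(2+a)=\frac{1-a(2+a)}{\rho+a}\le\frac{\delta_1}{2\rho}.$$
Therefore $2+a\ge\rho(1-\delta_1/10)$. Along any branch of the recursion, the values of $\delta_1$ sum to at most $\frac1{16}\sum_{j\ge1}\beta^{2j}<3.1$. The initial duration is $\rho^J\tau/2$, so every call of level $0$ has duration at most
$$\frac{\tau/2}{1-0.31}<\tau .$$
All budgets lie in $(0,1]$. Thus Lemma 5 applies, and the schedule is well defined.

*Defects.* We show by induction on $j$ that every call meets its budget. Level $0$ is Lemma 5. For $j\ge1$ we have $\delta_1\le1/16$, so $e^{\delta_1}-1\le1.04\,\delta_1$. Also $a^2\le0.172$. By Lemma 4, the defect is at most
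$$\delta_2+a^2(e^{\delta_1}-1)\le0.64\,\delta+0.18\,\delta_1\le\delta .$$

*Length.* Let $w_j$ be the average of $\delta^{-1/2}$ over the $2^{J-j}$ calls of level $j$, so that $w_J=1$. Step 2 gives
$$\delta_1^{-1/2}\le(2\delta)^{-1/2}+4\beta^{-j},\qquad\delta_2^{-1/2}=\tfrac54\delta^{-1/2}.$$
Since $\frac12\big(\frac1{\sqrt2}+\frac54\big)<0.98<\beta^2$, we obtain $w_{j-1}\le\beta^2w_j+2\beta^{-j}$. Hence
$$w_0\le1+2\sum_{j\ge1}\beta^{2(j-1)}\beta^{-j}=1+\frac2{\beta(1-\beta)}<204 .$$
By Lemma 5, the calls of level $0$ contribute at most $12w_02^J$ steps. The other calls contribute $2^J-1$ steps. The total is below $2500\cdot2^J$.

*Rates.* Let $N\ge2500$ and $J=\lfloor\log_2(N/2500)\rfloor$. Then $\rho^J\ge(N/5000)^\omega$. Run $\mathsf S_J$, preceded by enough steps of size $\tau$ to bring the length to $N$. By Lemma 3 and (10), these extra steps do not increase the distance to any minimizer. Now (10) for $\mathsf S_J$, with $y=x^{(0)}_{\rm prj}$ and $T=\rho^J/(80R)$, gives
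$$\Delta_N\le\frac{r_0^2}{2T},\qquad\|g_N\|\le\frac{\sqrt e\,r_0}T .$$
This proves (16). For $N<2500$, take $N$ steps of size $\tau$ and apply (10) to the last one. ∎

If $N$ is not known in advance, one can run $\mathsf S_0,\mathsf S_1,\dots$ in succession. By (10), no completed schedule increases the distance to a minimizer. The best of the first $k$ iterates then has objective error $O(Rr_0^2/k^\omega)$.

**Theorem 2** (Linear convergence for $\mathcal P_{R,\nu}$). *Let $f\in\mathcal P_{R,\nu}$, and let $J$ be the least integer with $\rho^J\ge80R/\nu$. The schedule $\mathsf S_J$ has length $N\le5000\,(80R/\nu)^{1/\omega}$. If it is repeated periodically in (2), then*
$$r_{kN}^2\le2^{-k}r_0^2,\qquad\Delta_{kN}\le2^{-k}\nu r_0^2,\qquad k\ge1.$$
*Accuracy $\epsilon$ is reached in $O\big((R/\nu)^{1/\omega}\log\frac1\epsilon\big)$ iterations.*

*Proof.* Minimality of $J$ gives $2^{J-1}<(80R/\nu)^{1/\omega}$, so the length bound follows from Theorem 1. The duration of $\mathsf S_J$ is at least $1/\nu$. Thus (10) with $y=x^{(0)}_{\rm prj}$ gives
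$$r_N^2+\frac2\nu\Delta_N\le r_0^2 .$$
Hence $\Delta_N\le\nu r_0^2/2$, and (3) gives $2r_N^2\le r_0^2$. Apply these two bounds to each period. ∎

The full silver exponent used the fact that the defect of a single step tends to zero with its size. A polynomial gain needs less. The next theorem assumes only sufficient decrease, which is also the inequality behind the analysis of momentum methods.

**Theorem 3** (Polynomial speedup for $\mathcal D_R$). *There are absolute constants $p<1$ and $C$ with the following property. For all $R,T>0$, some schedule of duration $T$ and length at most $2+C(RT)^p$ has defect at most $\ln144$ on $\mathcal D_R$.*

*Hence iteration (2), with stepsizes fixed in advance, has complexity $O((Rr_0^2/\epsilon)^p)$ on $\mathcal D_R$. Under RSI($\nu$), it has complexity $O((R/\nu)^p\log\frac1\epsilon)$.*

*Proof.* First let $T\le2/R$, and take two steps of size $h=T/2$. By convexity along the ray, every step of this size decreases $f$ by at least $\frac h2\|\nabla f\|^2$. Using also the tangent plane at $x^{(1)}$, we get
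$$f_1-h\langle g_1,g_1+g_2\rangle\le f(x^{(2)}-hg_2)\le f_1-\tfrac h2\big(\|g_1\|^2+\|g_2\|^2\big).$$
Thus $\|g_2\|^2\le\|g_1\|^2+2\|g_1\|\|g_2\|$, so $\|g_2\|^2\le6\|g_1\|^2$. Therefore
$$V-Tf_2=h(f_0-f_1)+2h(f_1-f_2)-\tfrac{h^2}2\big(\|g_0\|^2+\|g_1\|^2\big)\ge\tfrac{h^2}2\|g_1\|^2\ge\tfrac{T^2}{48}\|g_2\|^2 .$$
The defect is at most $\ln24$.

Next we choose the constants. The numbers $c_k=\frac4{k(k+1)(k+2)}$, $k\ge1$, sum to $1$. By continuity, there is a $p\in(\frac12,1)$ such that
$$\gamma:=\sum_{k\ge1}\big(\tfrac{36}{37}c_k\big)^p<1.$$
Set $C=3/(1-\gamma)$.

Now let $T>2/R$, and assume inductively that the claim holds for all durations up to $2T/3$. Put
$$t_k=\frac{2T}{k(k+1)},\qquad d_k=t_k-t_{k+1}=c_kT\le\frac{2T}3.$$
Let $m$ be the least index with $t_m\le2/R$. Then $m-1\le\sqrt{RT}$.

Begin with the two-step schedule of duration $t_m$. For $k=m-1,\dots,1$, extend it by $d_k$, using $\delta_1=\ln144$ and a schedule $H_1$ from the induction hypothesis. The final duration is $t_1=T$. Since $d_k/t_k=2/(k+2)$, the last inequality in (13) bounds the final defect by
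$$\ln24+\ln\prod_{k\ge1}\frac{(k+2)^2}{k(k+4)}=\ln24+\ln6=\ln144 .$$

In each extension $t_{k+1}/t_k\ge1/3$, so the first inequality in (13) gives $\alpha\ge T_1/36$. Hence $T_1\le\frac{36}{37}d_k$. The total length is at most
$$2+\sum_{k<m}\Big(3+C\big(\tfrac{36}{37}Rd_k\big)^p\Big)\le2+3\sqrt{RT}+\gamma C(RT)^p\le2+C(RT)^p .$$
This completes the induction. The complexities follow from (10) and (3), as in Theorems 1 and 2. ∎

### 3.2 Accelerated gradient descent

We write Nesterov's method [7] in its three-sequence form.

> **Algorithm 2.** Start from $v^{(0)}=x^{(0)}$ and $\theta_0=1$, with stepsize $h>0$. For $k=0,1,\dots$:
>
> 1. $y^{(k)}=(1-\theta_k)x^{(k)}+\theta_kv^{(k)}$.
> 2. $x^{(k+1)}=y^{(k)}-h\nabla f(y^{(k)})$.
> 3. $v^{(k+1)}=v^{(k)}-(h/\theta_k)\nabla f(y^{(k)})$.
> 4. Let $\theta_{k+1}\in(0,1)$ solve $\theta_{k+1}^2=(1-\theta_{k+1})\theta_k^2$.

It is known that the analysis of this method uses smoothness only through sufficient decrease; see [1, 11]. The new ingredient in the next theorem is Lemma 2.

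**Theorem 4.** *Let $f\in\mathcal P_R$ and $h=1/(12R)$. Algorithm 2 satisfies*
$$\Delta_k\le\frac{24R\,r_0^2}{(k+1)^2},\qquad k\ge1.$$
*If $f\in\mathcal P_{R,\nu}$ and the method is restarted every $\lceil\sqrt{96R/\nu}\,\rceil$ iterations, accuracy $\epsilon$ is reached in $O(\sqrt{R/\nu}\log\frac1\epsilon)$ iterations.*

*Proof.* Let $g=\nabla f(y^{(k)})$ and $x^*=x^{(0)}_{\rm prj}$. Lemma 2 gives $f(x^{(k+1)})\le f(y^{(k)})-\frac h2\|g\|^2$. By convexity at $y^{(k)}$,
$$\begin{aligned}
\Delta_{k+1}&\le(1-\theta_k)\Delta_k+\theta_k\langle g,v^{(k)}-x^*\rangle-\tfrac h2\|g\|^2\\
&=(1-\theta_k)\Delta_k+\frac{\theta_k^2}{2h}\big(\|v^{(k)}-x^*\|^2-\|v^{(k+1)}-x^*\|^2\big).
\end{aligned}$$
Dividing by $\theta_k^2$ and telescoping gives $\Delta_{k+1}\le\theta_k^2r_0^2/(2h)$. Step 4 implies $1/\theta_{k+1}\ge1/\theta_k+\frac12$, so $\theta_k\le2/(k+2)$. This proves the first claim.

By (3), it follows that $\Delta_k\le48R\Delta_0/(\nu k^2)$. Each restart period therefore at least halves the objective error. ∎

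Both orders in Theorem 4 are optimal in high dimension, since the classical lower bounds [8] hold on the subclasses $\mathcal F_R$ and $\mathcal S_{R,\nu}$.

## 4 Conclusions

All four complexity bounds of Zhang and Yin hold when their segment condition is replaced by a pointwise bound on the curvature along the gradient. For the ordinary gradient method, the exponent also drops from $1$ to $1/\log_2(1+\sqrt2)$. The long steps are justified by convexity alone, and regularity is needed only for the short ones.

The constants in Theorems 1–3 are large and have not been optimized, so these theorems concern the order of the complexity and make no claim about practical speed. We prove no lower bound for iteration (2), although a better exponent on $\mathcal P_R$ would also beat the silver rate on $\mathcal F_R$. We do not know whether a rescaled copy of the original silver schedule suffices on $\mathcal L_R$ or $\mathcal P_R$, or what the best exponent on $\mathcal D_R$ is.
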